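\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Ru}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[A converse to Runge's theorem]{A converse to Runge's theorem and the double descent curve of overparametrized polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A05, 41A27, 30B40, 31A15}
\keywords{Overparametrization, double descent, Runge phenomenon, inverse theorem, analytic continuation}

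\begin{abstract}
A standard model of double descent samples a function $f$ at $n+1$ equidistant points and selects, among the interpolating polynomials of degree $d\approx\alpha n$, one whose coefficients have least $\ell^p$-norm. We determine the exact exponential growth rate of the error for every ratio $\alpha\geq1$, in the monomial, Chebyshev and Legendre bases, and for every continuous $f$ which is of class $H^s$, $s>1/2$, near the midpoint. The rate is given by a Cauchy--Hadamard type formula in terms of the analytic continuation of $f$. It decreases with $\alpha$ in the orthogonal bases. In the monomial basis it never does, and for $d\gg n$ the interpolants of a continuous function can remain bounded in $L^2$ only if the function is holomorphic in the whole unit disk. For $d=n$ we obtain the converse of Runge's theorem: a continuous function whose equidistant Lagrange polynomials are bounded is holomorphic in Runge's region.
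\end{abstract}

\maketitle

\section{Introduction}

The test error of a learning model often peaks when there are just enough parameters to fit the data, and falls again when more are added and a solution of small norm is selected \cite{BHMM19}. The oldest example of such a peak is the Runge phenomenon. For this reason, polynomial interpolation is frequently used to introduce double descent.

Wein and Wojtowytsch \cite{WW26} recently examined this example. They ask whether a second descent really occurs when the degree $d_n$ exceeds the number of data points, and how the answer depends on the rule which selects the interpolant. Their theorems send the degree to infinity for a fixed dataset. In the monomial basis, they prove convergence for certain power series and observe large oscillations numerically for other targets, even at Chebyshev points. They leave open which functions are recovered when the coefficient norms diverge \cite[Section 4.1]{WW26}.

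We study the joint limit, one target at a time: \emph{Given $f$, a basis and a ratio $\alpha=\lim d_n/n$, do the minimum norm interpolants blow up, and at what rate?}

To the basis, the data points and $\alpha$ we attach a potential $u_\alpha$ on the complex plane and a \emph{Runge region} $\Ru_\alpha=\{u_\alpha<u_\alpha(1)\}$. Theorem \ref{main} shows that the interpolants $P_n$ have the growth exponent
\begin{equation}\label{eq Lambda}
\begin{split}
\Lambda_\alpha(f)&:=\max\Big\{0,\ \limsup_{n\to\infty}\tfrac1n\log\|f-P_n\|_{L^2(-1,1)}\Big\}\\
&\phantom{:}=\inf\big\{\lambda\geq0: f\text{ extends holomorphically to }\{u_\alpha<u_\alpha(1)-\lambda\}\big\}.
\end{split}
\end{equation}
This is the overparametrized half of the double descent curve on the exponential scale. It is the same for all $\ell^p$-regularizers with $1\leq p\leq 2$, but it depends strongly on the basis. For equidistant points we find the following.

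\begin{enumerate}
\item In the \emph{monomial basis}, $\Ru_\alpha$ grows from Runge's classical region to the unit disk, and $\Lambda_\alpha(f)$ is non-decreasing in $\alpha$. Overparametrization never removes an exponential divergence. If the interpolants of a continuous function are bounded in $L^2$, then the function is holomorphic in $\Ru_\alpha$.
\item In the \emph{Chebyshev and Legendre bases}, $\Ru_\alpha$ shrinks, and no selection rule at all achieves a smaller growth exponent. In the Legendre basis, the error for Runge's function $1/(1+25x^2)$ grows exponentially for $\alpha<\alpha_*$ and tends to zero for finite $\alpha>\alpha_*$, where $\alpha_*\approx1.19$.
\end{enumerate}

The inequality `$\leq$' in \eqref{eq Lambda} follows from a variant of Hermite's integral formula. The substance lies in the opposite inequality, which produces an analytic continuation of $f$ from the size of its interpolants. No analyticity is assumed, the grids are not nested, and for $p\neq2$ the interpolant is not even linear in $f$. We first obtain analyticity at the midpoint by comparing the aliasing errors of different grids. A maximum principle then carries it through the whole region.

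The rest of the introduction recalls the classical theory. In Section \ref{section rates} we prove \eqref{eq Lambda}. Sections \ref{section monomial} and \ref{section orthogonal} treat the monomial and the orthogonal bases, and Section \ref{section other} covers some further regularizers, including the Hardy space norm.

Some limitations should be noted. All rates are upper limits, so `growth' means growth along a subsequence. If $f$ is holomorphic in $\Ru_\alpha$ but singular on its boundary, we exclude exponential growth without deciding convergence. Finally, \eqref{eq Lambda} is proved under a mild smoothness condition at the midpoint. We remove this condition for bounded interpolants in the monomial basis at equidistant points, but do not know whether it can be removed in general.

\subsection{The Runge phenomenon}

Let $t_{n,j}=-1+2j/n$ and $x_{n,j}=\varphi(t_{n,j})$ for $j=0,\dots,n$, where $\varphi(t)=t$ (equidistant points) or $\varphi(t)=\sin(\pi t/2)$ (Chebyshev points). We write $\mathcal X_n$ for the set of these nodes, $\mu$ for their limit distribution, and
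\[
\omega_n(z)=\prod_{j=0}^n(z-x_{n,j}),\qquad V(z)=\int\log|z-x|\dd\mu(x)=\frac12\int_{-1}^1\log|z-\varphi(t)|\dd t.
\]
The function $V$ is continuous and subharmonic on $\CC$, and harmonic off $[-1,1]$. On $(-1,1)$ we have $V'=\operatorname{artanh}$ for equidistant points and $V'=0$ for Chebyshev points. A comparison of distributional Laplacians shows that
\begin{equation}\label{eq local V}
V-\tfrac\pi2\,|\Im\varphi^{-1}|\quad\text{is harmonic near every point of }(-1,1).
\end{equation}
We also use the classical estimate
\begin{equation}\label{eq omega}
\frac{|\omega_n(z)|}{\operatorname{dist}(z,\mathcal X_n)}=e^{n(V(z)+o(1))}\qquad\text{locally uniformly in }\CC,
\end{equation}
where the quotient is read as $|\omega_n'(z)|$ at a node. It follows by comparing a sum with an integral in the equidistant case, and from $\omega_n(\cos\tau)=-2^{1-n}\sin\tau\sin n\tau$ in the Chebyshev case.

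Runge \cite{Run01} showed that the equidistant Lagrange polynomials converge if $f$ is holomorphic in a neighborhood of the closure of $\{V<V(1)\}$, and that poles in this region cause divergence; see also \cite{Wal69} and \cite[Chapter 13]{Tre19}. Divergence is also known for particular non-analytic functions such as $|x|$ \cite{Ber18, BMS90}. The inverse theorems for general interpolation tables that we know of, such as \cite{BC12}, start from a function which is already holomorphic near the nodes. We are not aware of an earlier proof that analyticity is necessary among all continuous functions.

For worst-case data, much more is known. Erd\H os, Kro\'o and Szabados \cite{EKS89} characterize the nodes at which a proportional surplus in the degree allows convergent interpolation of every continuous function; see \cite{Yan26} for recent quantitative results near the critical degree. Their density condition corresponds to the degree $\pi n/2$ for equidistant points, and this constant reappears in Section \ref{section orthogonal}. Degrees $\alpha n$ with $\alpha<1$ are governed by Rakhmanov's constrained equilibrium problem \cite{Rak96, Kui23}, in which the zeros of a polynomial are at most as dense as the nodes. In our problem they are at least as dense.

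\subsection{Notation}

Throughout, $f:[-1,1]\to\R$ is continuous. We say that $f$ \emph{extends to} an open set $U\subseteq\CC$ if some holomorphic function on $U$ agrees with $f$ on $U\cap[-1,1]$. Every $f$ extends to the empty set. We write $\D$ for the open unit disk, $\widehat\CC$ for the Riemann sphere, $\|\cdot\|_E$ for the maximum norm on $E$, $L^2=L^2(-1,1)$ and $y^+=\max\{y,0\}$. Subharmonic functions may be identically $-\infty$. The positive constants $C$ and $\kappa$ may change from line to line.

\section{Growth Rates and Analytic Continuation}\label{section rates}

In this section, we relate the size of minimum norm interpolants to the continuation of the target. Fix $p\in[1,2]$, a basis $(q_k)$ and degrees $d_n\geq n$ with $d_n/n\to\alpha$. Let $P_n=\sum_{k=0}^{d_n}a^n_kq_k$, where $a^n$ is any element of
\[
\operatorname{argmin}\Big\{\|a\|_p: a\in\R^{d_n+1},\ \sum_{k=0}^{d_n}a_kq_k(x)=f(x)\ \text{ for all }x\in\mathcal X_n\Big\}.
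\]
We consider three settings:
\begin{itemize}
\item[(M1)] the monomial basis, equidistant points and $1\leq\alpha\leq\infty$;
\item[(M2)] the monomial basis, Chebyshev points and $1<\alpha\leq\infty$;
\item[(O)] the Chebyshev or Legendre basis with $q_k(1)=1$, equidistant points and $1\leq\alpha<\infty$.
\end{itemize}
Put $E=\overline\D$ in the first two settings and $E=[-1,1]$ in the third. For $\alpha<\infty$, let $u_\alpha=V+h_\alpha$, where
\[
h_\alpha=\sup\big\{h: h\text{ subharmonic on }\CC,\ h\leq(\alpha-1)\log^+|z|+O(1),\ V+h\leq0\text{ on }E\big\}.
\]
For $\alpha=\infty$, we define only on $\overline\D$
\[
u_\infty(z)=V(z)+h_\infty(z),\qquad h_\infty(z)=-\int\log|1-xz|\dd\mu(x).
\]
Thus $u_\infty<0$ in $\D$ and $u_\infty=0$ on $\partial\D$. We usually drop the index $\alpha$, and set
\[
\Ru_\alpha=\{u<u(1)\},\qquad c_f=\sup\big\{c\leq0: f\text{ extends to }\{u<c\}\big\}.
\]

\begin{theorem}\label{main}
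In any of the three settings, assume that $f$ is of class $H^s$ in a neighborhood of $0$ for some $s>1/2$. Then
\begin{enumerate}
\item $\max\big\{1,\ \limsup_{n\to\infty}\|a^n\|_p^{1/n}\big\}=e^{-c_f}$.
\item $\limsup_{n\to\infty}\|f-P_n\|_{L^2}^{1/n}\leq e^{u(1)-c_f}$, with equality if $c_f<0$. For $\alpha<\infty$, the same holds in the maximum norm on $[-1,1]$.
\end{enumerate}
In particular, \eqref{eq Lambda} holds, and $\Lambda_\alpha(f)=0$ if and only if $f$ extends to $\Ru_\alpha$.
\end{theorem}

\subsection{The potential}

Let $S=\{z\in E:u(z)=0\}$. Put $N=\widehat\CC\setminus S$ if $\alpha<\infty$ and $N=\D$ if $\alpha=\infty$. For $\alpha=1$, the function $h$ is the constant $-\max_EV$. For $1<\alpha<\infty$, the quotient $h/(\alpha-1)$ is the weighted Green function of the regular compact set $E$ for the continuous external field $-V/(\alpha-1)$. We use the following facts about it \cite[Sections I.4--I.5 and Appendix B]{ST97}. The function $h$ is continuous and subharmonic on $\CC$ and harmonic off $S$. The difference $h-(\alpha-1)\log|z|$ is harmonic at infinity. Finally, Siciak's formula holds:
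\begin{equation}\label{eq siciak}
h(z)=\sup\Big\{\frac{\alpha-1}m\log|L(z)|: m\geq1,\ L\text{ a polynomial},\ \deg L\leq m,\ |L|\leq e^{-\frac{mV}{\alpha-1}}\text{ on }E\Big\}.
\end{equation}
Clearly $u(z)=u(-z)=u(\bar z)$. In Lemmas \ref{lemma disk} and \ref{lemma interval}, which depend only on these facts, we verify that in all settings
\begin{equation}\label{eq shape}
N\text{ is connected},\qquad u\text{ is non-decreasing on }[0,1],\qquad u'>0\text{ on }N\cap(0,1).
\end{equation}
For $c\leq0$, every component of $\{u<c\}$ meets $[-1,1]$ by the minimum principle. Extensions of $f$ to these sets are therefore unique, and the supremum defining $c_f$ is attained.

The set $E$ enters through the elementary bounds
\begin{equation}\label{eq norms}
\|P\|_E\leq\|a\|_1,\qquad|a_k|\leq(2k+2)\|P\|_E,\qquad\|P\|_{L^2}\leq C\|a\|_2\leq C\|a\|_p
\end{equation}
for $P=\sum a_kq_k$. In the monomial basis, the $L^2$-bound is Hilbert's inequality.

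\subsection{Interpolants of small norm}

We begin with the direct estimate.

\begin{lemma}\label{lemma direct}
Let $\alpha<\infty$ and $c\in\R$, and assume that $f$ extends to a neighborhood of the possibly empty set $\{u\leq c\}$. There are real polynomials $Q_n$ of degree at most $d_n$ which interpolate $f$ on $\mathcal X_n$ and have the following property.
\begin{enumerate}
\item If $c\leq0$, then $\|Q_n\|_E\leq e^{n(-c+o(1))}$.
\item If $c>0$, then the coefficients of $Q_n$ in the basis $(q_k)$ converge in $\ell^1$ to those of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite union $G$ of closed squares of an axis-parallel grid, with no side on the real axis, which lies in the domain of the extension and contains $\{u\leq c\}$ in its interior. After a horizontal shift by $O(n^{-2})$, the boundary $\partial G$ has distance at least $n^{-3}$ from $\mathcal X_n$. Fix $\eps>0$ and a large closed disk $B$ containing $E$ and all shifts of $G$.

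For large $n$ and all $\zeta\in B$, there is a polynomial $L_\zeta$ with
\[
\deg L_\zeta\leq d_n-n,\qquad L_\zeta(\zeta)=1,\qquad|L_\zeta|\leq e^{n(-V-h(\zeta)+2\eps)}\ \text{ on }E.
\]
If $\alpha=1$, take $L_\zeta=1$. Otherwise, by compactness, finitely many pairs $(L_i,m_i)$ attain the supremum \eqref{eq siciak} up to $\eps$ at all points of $B$. Take $L_\zeta=(L_i/L_i(\zeta))^{\lfloor(d_n-n)/m_i\rfloor}$ for the first index $i$ which does so at $\zeta$. Now set
\[
Q_n(z)=\frac1{2\pi i}\int_{\partial G}\frac{f(\zeta)}{\zeta-z}\Big(1-\frac{\omega_n(z)L_\zeta(z)}{\omega_n(\zeta)}\Big)\dd\zeta+\sum_{x\in\mathcal X_n\setminus G}f(x)\,\frac{\omega_n(z)L_x(z)}{\omega_n'(x)(z-x)}.
\]
This polynomial has degree at most $d_n$, and it interpolates $f$ by Cauchy's formula. Since $u>c$ on $\partial G$ and outside of $G$, estimate \eqref{eq omega} bounds both $\omega_nL_\zeta/\omega_n(\zeta)$ and $\omega_nL_x/\omega_n'(x)$ by $e^{n(-c+3\eps)}$ on $E$.

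Dividing a polynomial of degree $d$ by one of its monic linear factors increases its norm on $E$ by a factor of at most $Cd^2$. This follows from the maximum principle, because by the Bernstein--Walsh inequality the polynomial grows by at most a constant factor within distance $2d^{-2}$ of $E$. Letting $\eps\to0$ slowly proves (1).

If $c>0$, then $E$ lies in the interior of $G$, and Cauchy's formula gives $\|f-Q_n\|_E\leq Ce^{n(-c+3\eps)}$. The coefficient bound in \eqref{eq norms} applies to $f-Q_n$, and the coefficients of $f$ decay geometrically. This proves (2). In both cases we may replace the coefficients of $Q_n$ by their real parts.
\end{proof}

By minimality and \eqref{eq norms}, we obtain for every continuous $f$
\begin{equation}\label{eq M}
M:=\max\Big\{0,\ \limsup_{n\to\infty}\tfrac1n\log\|a^n\|_p\Big\}\leq-c_f<\infty.
\end{equation}
This includes $\alpha=\infty$. Indeed, if $c<c_f$, then Lemma \ref{lemma disk} shows that $\{u_{\alpha'}\leq c\}\subseteq\{u_\infty<c_f\}$ for large finite $\alpha'$, and we can use competitors of degree $\lceil\alpha'n\rceil$.

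\subsection{Analyticity from aliasing}

The grid $(t_{n,j})_j$ resolves frequencies up to $\pi n/2$. The next lemma says that a function is analytic if on \emph{every} grid it looks like a function of smaller bandwidth. The second case uses M\"obius inversion of Riemann sums, a classical device \cite{Win45, CC73}.

\begin{lemma}\label{lemma aliasing}
Let $U$ be a complex neighborhood of $0$ and $F:U\cap\R\to\R$ continuous. Let $G_n$ be holomorphic in $U$, with $G_n=F$ at the points $t_{n,j}\in U$ and
\[
|G_n(t)|\leq e^{n(b|\Im t|+o(1))}\qquad\text{uniformly in }U.
\]
Assume that either
\begin{enumerate}
\item $0<b<\pi/3$, or
\item $0<b<\pi/2$ and $F$ is of class $H^s$ near $0$ for some $s>1/2$.
\end{enumerate}
Then $F$ is analytic at $0$, and $|G_n-F|\leq Ce^{-\kappa n}$ in a complex neighborhood of $0$.
\end{lemma}

\begin{proof}
Choose $0<\delta<\delta_1<\pi/2-b$, with $\delta>\pi/6$ in case (1). Let $0<r<\pi/2-b-\delta_1$ be small. All estimates below are for large $n$.

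\textbf{Step 1. The highest discrete frequencies are absent.} Let $\Theta_n(t)=\sin(\pi n(t+1)/2)$. Let $\Pi_n$ be the rectangle $|\Re t|\leq\rho_n$, $|\Im t|\leq r$, where $\rho_n\in[3r,4r]$ is halfway between two grid points. Then $|\Theta_n(t)|\geq\kappa e^{\pi n|\Im t|/2}$ on $\partial\Pi_n$. The entire function
\[
W_n(t)=\sqrt{n/\pi}\int_{-2r}^{2r}e^{-n(t-\tau)^2}\dd\tau
\]
satisfies $|W_n(x+iy)|\leq e^{ny^2}W_n(x)$ and $0\leq W_n(x)\leq1$. Moreover, $W_n(x)\leq e^{-nr^2}$ for $|x|\geq3r$ and $1-W_n(x)\leq e^{-nr^2}$ for $|x|\leq r$. The sums
\[
B_n(\xi)=\frac2n\sum_{t_{n,j}\in\Pi_n}(FW_n)(t_{n,j})\,e^{-i\xi(t_{n,j}+1)},\qquad\xi\in\R,
\]
are uniformly bounded. By the residue theorem,
\[
B_n\Big(\frac{\pi n}2+\theta\Big)=\frac1{2i}\int_{\partial\Pi_n}\frac{G_n(t)W_n(t)e^{-i\theta(t+1)}}{\Theta_n(t)}\dd t.
\]
Let $|\theta|\leq\delta_1n$. The integrand is at most $e^{n((b+\delta_1-\pi/2)r+r^2+o(1))}$ on the horizontal sides, and at most $e^{n(-r^2+o(1))}$ on the vertical sides. Hence $|B_n(\xi)|\leq Ce^{-\kappa n}$ for $|\xi-\pi n/2|\leq\delta_1n$.

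\textbf{Step 2. A window which does not depend on the grid.} For $k\geq2$, take $\chi_k\in C_c^\infty(-r,r)$ with $0\leq\chi_k\leq1$, $\chi_k=1$ on $[-r/2,r/2]$ and $|\chi_k^{(j)}|\leq(Ck)^j$ for $j\leq k+1$ \cite[Theorem 1.4.2]{Hor90}. All constants will be independent of $k$. Put $g=\chi_kF$ and
\[
\hat g(\xi)=\int g(t)\,e^{-i\xi(t+1)}\dd t,\qquad A_n(\xi)=\frac2n\sum_jg(t_{n,j})\,e^{-i\xi(t_{n,j}+1)}.
\]
Fourier inversion for $\chi_k$ gives
\[
A_n(\xi)=\frac1{2\pi}\int\hat\chi_k(\eta)\,B_n(\xi-\eta)\dd\eta+O(e^{-nr^2}).
\]
We have $\|\hat\chi_k\|_{L^1}\leq Ck$ and $|\hat\chi_k(\eta)|\leq(Ck/|\eta|)^{k+1}$. Split the integral at $|\eta|=(\delta_1-\delta)n$ and use $e^{-\kappa n}\leq(k/(\kappa n))^k$. This yields
\begin{equation}\label{eq gap}
|A_n(\xi)|\leq(Ck/n)^k\qquad\text{if }|\xi-\pi n/2|\leq\delta n.
\end{equation}

\textbf{Step 3. Removing the aliases in case (1).} Let $\xi$ be large and $n=\lceil3\xi/\pi\rceil$. As $\delta>\pi/6$, estimate \eqref{eq gap} applies to $A_n(\xi)$. Separating even and odd grid points gives
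\[
A_m(\xi)=A_{2m}(\xi)+A_{2m}(\xi+\pi m).
\]
For $m\geq n$, estimate \eqref{eq gap} also applies to the last term, since $\xi\leq\frac\pi6\cdot2m$. The Riemann sums $A_m(\xi)$ converge to $\hat g(\xi)$. Summing over $m=n,2n,4n,\dots$, we get $|\hat g(\xi)|\leq(Ck/\xi)^k$.

\textbf{Step 4. Removing the aliases in case (2).} Now $g\in H^s$, so Poisson's formula $A_n(\xi)=\sum_{l\in\mathbb Z}\hat g(\xi+\pi nl)$ holds with absolute convergence. For $0\leq\theta\leq\pi$, write $\gamma_l=\hat g(\theta+\pi nl/2)$. For odd $m\geq1$,
\[
\Big|\sum_{l\text{ odd}}\gamma_{ml}\Big|=\Big|A_{mn}\Big(\theta+\frac{\pi mn}2\Big)\Big|\leq\Big(\frac{Ck}{mn}\Big)^k.
\]
By inclusion and exclusion, the sum of $\gamma_l$ over the odd $l$ which are coprime to the first $J$ odd primes has modulus at most $\sum_m(Ck/(mn))^k\leq2(Ck/n)^k$. As $J\to\infty$, only $l=\pm1$ remain, so
\[
\big|\hat g(\theta+\pi n/2)+\hat g(\theta-\pi n/2)\big|\leq(Ck/n)^k.
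\]
Write a large $\xi$ as $\theta+\pi n/2$ with $0\leq\theta<\pi/2$. Apply the last bound to $(\theta,n)$ and to $(\theta+\pi/2,n+1)$. The second terms coincide, and subtraction gives $|\hat g(\xi)-\hat g(\xi+\pi)|\leq(Ck/\xi)^k$. This difference is $2i$ times the transform of $g(t)\cos(\pi t/2)$ at $\xi+\pi/2$.

\textbf{Step 5. Conclusion.} Let $\tilde F=F$ in case (1) and $\tilde F=F\cos(\pi t/2)$ in case (2). Since $\tilde F$ is real, the transform of $\chi_k\tilde F$ is bounded by $\min\{C,(Ck/|\xi|)^k\}$ for all real $\xi$. Fourier inversion gives $|\tilde F^{(k-2)}|\leq(Ck)^k$ on $(-r/2,r/2)$ for all $k\geq2$. Thus $F$ is analytic at $0$.

Decrease $r$ so that $F$ is holomorphic and uniformly bounded on the rectangles $\Pi_n$. Then $(G_n-F)e^{-nt^2}/\Theta_n$ is holomorphic in $\Pi_n$, and it is $O(e^{-\kappa n})$ on $\partial\Pi_n$ as in Step 1. The maximum principle gives the last claim.
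\end{proof}

\subsection{A maximum principle}

Let $\Omega=\CC$ if $\alpha<\infty$ and $\Omega=\D$ if $\alpha=\infty$. On $\Omega$, define
\[
v=\Big(\limsup_{n\to\infty}\frac1n\log|P_{n+1}-P_n|\Big)^*,
\]
where the star denotes upper semicontinuous regularization. The functions under the upper limit are locally uniformly bounded above, and
\begin{equation}\label{eq v bound}
v\leq M+\alpha g_E\quad\text{if }\alpha<\infty,\qquad\qquad v\leq M\quad\text{if }\alpha=\infty.
\end{equation}
Here $g_E$ is the Green function of $\widehat\CC\setminus E$ with pole at infinity, extended by zero. The first bound is the Bernstein--Walsh inequality, and the second follows from $|P_n(z)|\leq\|a^n\|_p/(1-|z|)$.

We recall two facts about such upper limits \cite[Section 3.4]{Ran95}. First, $v$ is subharmonic, and the regularization changes it only on a null set. Second, Hartogs' lemma states that if $v\leq\psi$ on a compact set and $\psi$ is continuous, then $|P_{n+1}-P_n|\leq e^{n(\psi+o(1))}$ uniformly on that set. If $\psi\geq0$, the same bound follows for $P_n$ by summation. We also use that an inequality between subharmonic functions holds everywhere once it holds almost everywhere.

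The next lemma needs only the continuity of $f$.

\begin{lemma}\label{lemma subharmonic}
The function $v$ has the following properties.
\begin{enumerate}
\item $f$ extends to the open set $\{v<0\}$, the $P_n$ converge there to the extension, and $v-V$ is subharmonic there.
\item Let $B\subseteq\Omega$ be open, $\tilde u-V$ harmonic in $B$, and $\tilde u\geq0$ on $B\cap[-1,1]$. Then $(v-\tilde u)^+$ is subharmonic in $B$.
\item If $\|P_{n+1}-P_n\|_{L^2}\leq e^{n(\lambda+o(1))}$, then $v\leq\lambda$ on $(-1,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Hartogs' lemma, $P_n$ converges locally uniformly on $\{v<0\}$ to a holomorphic function $\tilde f$. It agrees with $f$ on $\{v<0\}\cap[-1,1]$ because the nodes become dense. At each point, $|P_n-\tilde f|^{1/n}$ and $|P_{n+1}-P_n|^{1/n}$ have the same upper limit. The quotients $(P_n-\tilde f)/\omega_n$ are holomorphic and locally bounded by $e^{Cn}$. By \eqref{eq omega}, their regularized growth exponent is a subharmonic function $v_1$ with $v=v_1+V$ almost everywhere, and hence everywhere.

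(2) Fix $\gamma>0$. It suffices to show that $\max\{v-\tilde u,\gamma\}$ is subharmonic, since we can then let $\gamma\downarrow0$. This is clear away from $[-1,1]$. Around a point of $B\cap[-1,1]$, choose a disk which is relatively compact in $B$ and on which $\tilde u>-\gamma/2$. Write $\tilde u-V=\Re H$ there, with $H$ holomorphic. The function $P_ne^{-nH}/\omega_n$ has at most simple poles at the nodes $x$, and by \eqref{eq omega} its residues satisfy
\[
\Big|\frac{f(x)e^{-nH(x)}}{\omega_n'(x)}\Big|\leq e^{n(-\tilde u(x)+o(1))}\leq e^{n(\gamma/2+o(1))}.
\]
Subtracting the principal parts leaves a holomorphic function $\Psi_n$. It is locally bounded by $e^{Cn}$, as the maximum principle on circles at distance at least $n^{-3}$ from the nodes shows. At a fixed non-real point, the sum of the principal parts is at most $e^{n(\gamma/2+o(1))}$. Therefore, at such a point,
\begin{align*}
\max\Big\{\limsup_n\tfrac1n\log|\Psi_n|,\gamma\Big\}&=\max\Big\{\limsup_n\tfrac1n\log|P_n|-\tilde u,\gamma\Big\}\\
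&=\max\Big\{\limsup_n\tfrac1n\log|P_{n+1}-P_n|-\tilde u,\gamma\Big\}.
\end{align*}
The second equality holds because the two upper limits have the same positive part and $-\tilde u<\gamma$. The left-hand side agrees almost everywhere with a subharmonic function $v_2$. Thus $\max\{v,\tilde u+\gamma\}=v_2+\tilde u$ almost everywhere, and hence everywhere.

(3) The primitives $\int_0^z(P_{n+1}-P_n)$ are at most $e^{n(\lambda+o(1))}$ on $[-1,1]$ and locally at most $e^{Cn}$ in $\Omega$. Let $x\in(-1,1)$ and $\eps>0$. The two-constants theorem in the half-disks above and below $x$ bounds the primitives by $e^{n(\lambda+\eps)}$ on a fixed neighborhood of $x$, for large $n$. Cauchy's estimate gives $v(x)\leq\lambda+\eps$.
\end{proof}

Set $w=v-u$ on $N$. If $\alpha<\infty$, then $w$ is bounded above near infinity by \eqref{eq v bound}, so it extends subharmonically to that point. Thus $w$ is subharmonic on $N\setminus[-1,1]$. We now show that it cannot have a strict maximum on the interval either.

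\begin{lemma}\label{lemma maximum}
Let $f$ be as in Theorem \ref{main}. If $w$ attains a finite maximum $\gamma$ over $N$, then $w$ is constant.
\end{lemma}

\begin{proof}
Suppose that $w$ is not constant, and let $x_0$ be a boundary point in $N$ of the closed set $\{w=\gamma\}$. Then $w$ is not subharmonic near $x_0$. Hence $x_0\in[-1,1]$, and $v(x_0)\geq0$ by Lemma \ref{lemma subharmonic}(1). If $v(x_0)=u(x_0)+\gamma$ were positive, Lemma \ref{lemma subharmonic}(2) would apply near $x_0$ to $\tilde u=u+\gamma'$ for some $\gamma'<\gamma$. Then $(w-\gamma')^+$ would be subharmonic, hence constant, near $x_0$. We conclude that
\[
v(x_0)=0,\qquad u(x_0)=-\gamma.
\]
By \eqref{eq shape}, there are at most two such points. Since $N$ remains connected after their removal, $\{w=\gamma\}$ contains no other point. On every sufficiently small circle around $x_0$, we therefore have $w\leq\gamma-\eta$ for some $\eta>0$. By symmetry, we may assume that $x_0\geq0$. In each of three cases we show that $v(x_0)<0$, which is a contradiction.

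\textbf{Case 1. $x_0=1$.} Here $v\leq u+\gamma<0$ on $(-1,1)$. So $w$ is subharmonic and bounded above in a small punctured disk around $1$, and $w\leq\gamma-\eta$ in the punctured disk. The inequality $v\leq u+\gamma-\eta$ between subharmonic functions persists at the center.

In the other two cases, we use the coordinate $\zeta=\xi+iy=\varphi^{-1}(z)-\varphi^{-1}(x_0)$ and a small disk $|\zeta|\leq\rho$ on whose boundary $w\leq\gamma-\eta$. By \eqref{eq local V} and the symmetry of $u$,
\begin{equation}\label{eq local u}
u+\gamma=\tfrac\pi2|y|+\psi(\zeta),\qquad\psi\text{ harmonic},\qquad\psi(\zeta)=\sigma\xi+O(|\zeta|^2).
\end{equation}

\textbf{Case 2. $x_0=0$.} Now $\psi\geq0$ on the real axis. For small real $\tau$, the function $\tilde u_\tau=\frac\pi2|y|+\psi(\zeta-\tau)$ satisfies the assumptions of Lemma \ref{lemma subharmonic}(2), and $v-\tilde u_\tau\leq-\eta/2$ on $|\zeta|=\rho$. It follows that $v\leq\tilde u_\tau$ in the disk. The maximum principle in the upper and lower half-disks improves this to
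\[
v\leq\tilde u_\tau-\frac\eta{2\rho}|y|.
\]
Evaluating at $\zeta=\tau+iy$, we get $v\leq(\frac\pi2-\frac\eta{2\rho})|y|+O(y^2)$ in a full neighborhood of $0$. Thus $v\leq b|y|$ near $0$ for some $b\in(0,\pi/2)$. By Hartogs' lemma, Lemma \ref{lemma aliasing}(2) applies to $G_n=P_n\circ\varphi$ and $F=f\circ\varphi$. It gives $v(x_0)<0$.

\textbf{Case 3. $0<x_0<1$.} Now $\sigma>0$ by \eqref{eq shape}. The maximum principle in the two half-disks gives $w\leq\gamma-\kappa|y|$. By \eqref{eq local u},
\begin{equation}\label{eq sector}
W:=v-\tfrac\pi2|y|\leq\sigma\xi-\kappa|y|+O(|\zeta|^2).
\end{equation}
Choose $0<\theta<\pi/2$ with $\sigma\cos\theta<\kappa\sin\theta$. After decreasing $\rho$, we have $W^+=0$ for $|\arg\zeta|\geq\theta$. Also, $W^+$ is subharmonic by Lemma \ref{lemma subharmonic}(2). For $1<\lambda<\pi/(2\theta)$, the maximum principle therefore gives $W^+\leq C\Re\zeta^\lambda$ in the sector $|\arg\zeta|\leq\theta$, $|\zeta|\leq\rho$. Use this for $\xi\geq0$ and \eqref{eq sector} for $\xi\leq0$. After decreasing $\rho$ once more, we have on the real axis
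\[
v\leq\tfrac\sigma4\xi\quad\text{for }0\leq\xi\leq\rho,\qquad\qquad v\leq\tfrac\sigma2\xi\quad\text{for }-\rho\leq\xi\leq0.
\]
These bounds are the boundary values of the harmonic function $\frac\sigma4\xi+\frac\sigma{4\pi}\Im(\zeta\log\zeta)$ on the upper half-plane. In the upper half-disk, $v$ exceeds this function by at most a multiple of the harmonic measure of the semicircle, which is $O(|\zeta|)$. The lower half-disk is analogous, so
\[
v\leq\frac\sigma{4\pi}|y|\log|\zeta|+C|\zeta|.
\]
The right-hand side has negative mean over small circles around $\zeta=0$. Hence $v(x_0)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{eq v bound}, the upper limit of $w$ at every point of $\partial N$ is at most $M$. Lemma \ref{lemma maximum} leaves two possibilities: either $w\equiv M$ on $N$, or $w<M$ everywhere on $N$.

In both cases, $v<0$ on $\{u<-M\}$. So $f$ extends to this set by Lemma \ref{lemma subharmonic}(1), and $c_f\geq-M$. With \eqref{eq M}, we obtain $M=-c_f$, which is (1).

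Let $\lambda=u(1)+M$. If $\alpha=\infty$, then $\lambda=M$, and the upper bound in (2) follows from \eqref{eq norms}. If $\alpha<\infty$, then $v\leq u+M$ holds on $N$, and on $S$ by \eqref{eq v bound}. Thus $v\leq\lambda$ on $[-1,1]$, and $\|P_{n+1}-P_n\|_{[-1,1]}\leq e^{n(\lambda+o(1))}$. Summing the differences up to $n$ if $\lambda\geq0$, and from $n$ onwards if $\lambda<0$, gives $\|f-P_n\|_{[-1,1]}\leq e^{n(\lambda+o(1))}$.

Finally, let $c_f<0$. Then $\{u\leq-M\}$ is a compact subset of $N$. If $w<M$ on $N$, the open set $\{v<0\}$ would contain it, and would thus contain $\{u<-M+\eps\}$ for some $\eps>0$. This contradicts $c_f=-M$. So $v=u+M$ on $N$, and $\sup_{(-1,1)}v\geq\lambda$ by \eqref{eq shape}. By Lemma \ref{lemma subharmonic}(3), the growth exponent of $\|P_{n+1}-P_n\|_{L^2}$ is at least $\lambda$. The same is then true for $\|f-P_n\|_{L^2}$.
\end{proof}

\section{Monomial Basis Regularization}\label{section monomial}

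In this section, we show that additional monomials never lower the growth exponent. For equidistant points, we also dispense with the smoothness assumption when the interpolants are bounded.

\begin{theorem}\label{theorem monomial}
Consider setting \textup{(M1)} or \textup{(M2)}.
\begin{enumerate}
\item The regions $\Ru_\alpha$ increase with $\alpha$, and $\Ru_\infty=\D$. For every $f$ as in Theorem \ref{main}, the exponent $\Lambda_\alpha(f)$ is non-decreasing in $\alpha$.
\item In setting \textup{(M1)}, let $f$ be any continuous function. Then $\|P_n\|_{L^2}\leq e^{o(n)}$ if and only if $f$ extends to $\Ru_\alpha$.
\item If $f$ extends to a neighborhood of $\overline{\Ru_\alpha}$, then $P_n\to f$ in $L^2$. For $\alpha<\infty$, the convergence is uniform and geometric.
\end{enumerate}
\end{theorem}

The choice $d_n=n$ in (2) gives a statement about classical interpolation.

\begin{corollary}[Converse of Runge's theorem]
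If the Lagrange polynomials of a continuous function $f$ at equidistant points are bounded in $L^2(-1,1)$, then $f$ extends holomorphically to Runge's region $\{V<V(1)\}$. In particular, $f$ is real analytic on $(-1,1)$.
\end{corollary}

\begin{example}
We have $c_f=u(0)$ for $f(x)=|x|$, and $c_f=\min\{0,u(i/5)\}$ for Runge's function. Evaluating the potentials gives the following values of $\limsup\|f-P_n\|_{L^2}^{1/n}$, with decimals rounded. The first row is the classical case.
\[
\begin{array}{l|cc}
&1/(1+25x^2)&|x|\\\hline
\text{equidistant points, }d_n=n&1.490&2\\
\text{equidistant points, }d_n/n\to\infty&2.039&e\\
\text{Chebyshev points, }d_n/n\to\infty&1.656&2
\end{array}
\]
At Chebyshev points, the Lagrange polynomials converge for both functions. So the last row proves that overparametrization creates a Runge phenomenon, as the experiment in \cite[Figure 5]{WW26} suggested. For $|x|$ this happens for every $\alpha>1$, since $u(0)<u(1)$.
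\end{example}

\subsection{Geometry of the potential}

\begin{lemma}\label{lemma disk}
Let $E=\overline\D$. For both families of nodes, the following hold.
\begin{enumerate}
\item For $1\leq\alpha<\alpha'\leq\infty$, the maximum of $u_{\alpha'}-u_\alpha$ over $\overline\D$ is attained at $1$.
\item For $\alpha<\infty$, we have $u_\alpha(1)<0$ and $u_\alpha(z)\geq u_\alpha(1)+\alpha\log|z|$ for $|z|\geq1$.
\item $u_\alpha\to u_\infty$ uniformly on $\overline\D$ as $\alpha\to\infty$.
\item Property \eqref{eq shape} holds in settings \textup{(M1)} and \textup{(M2)}.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (3). The maximum principle gives $h_\alpha\leq h_\infty$ on $\overline\D$. Since $h_\infty$ is harmonic in $\D$ and continuous on $\overline\D$, for each $\eps>0$ there is a polynomial $L$ with $h_\infty-\eps\leq\log|L|\leq h_\infty$ on $\overline\D$. Then $h_\alpha\geq\log|L|$ as soon as $\alpha-1\geq\deg L$.

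Next, let $\alpha<\alpha'<\infty$. The contact sets $S_\alpha\subseteq S_{\alpha'}$ lie on the unit circle by the maximum principle. All our functions are even, and we regard them as functions of $\zeta=z^2$. In this variable, $V$ is harmonic off $[0,1]$. Let $\zeta\mapsto\zeta'$ be the reflection across a line through the origin other than $\R$, and let $H$ be the open half-plane bounded by this line which contains $1$. Both differences considered below vanish on $\partial H$ and at infinity.

The difference $u_\alpha(\zeta)-u_\alpha(\zeta')$ is non-positive where $\zeta'\in S_\alpha$, and subharmonic elsewhere in $H$. Hence
\begin{equation}\label{eq reflect}
u_\alpha(\zeta)\leq u_\alpha(\zeta')\qquad\text{for }\zeta\in H.
\end{equation}
In particular, $\zeta\in H\cap S_\alpha$ implies $\zeta'\in S_\alpha$. The same holds for $\alpha'$.

The function $D=h_{\alpha'}-h_\alpha\geq0$ vanishes on $S_\alpha$, is subharmonic off $S_\alpha$, and is harmonic off $S_{\alpha'}$. Consider $D(\zeta')-D(\zeta)$ in $H$. It is non-positive where $\zeta'\in S_\alpha$. Where $\zeta\in S_{\alpha'}$, it equals $u_\alpha(\zeta)-u_\alpha(\zeta')\leq0$. Elsewhere it is subharmonic. So it is non-positive throughout $H$.

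Varying the line, we find that $u_\alpha(re^{i\theta})$ is non-decreasing and $D(re^{i\theta})$ is non-increasing in $\theta\in[0,\pi]$. As $D$ is harmonic in $\D$, this proves (1) for finite $\alpha'$. The case $\alpha'=\infty$ follows from (3).

The minimum of $u_\alpha$ on the circle is $u_\alpha(1)$, so the minimum principle gives the inequality in (2). Suppose that $u_\alpha(1)=0$. In the original variable $z$, we would then have $u_\alpha=u_\infty$ inside the circle and $u_\alpha=\alpha\log|z|$ outside. Subharmonicity at $e^{i\theta}\neq\pm1$ would require
\[
\alpha\geq\partial_ru_\infty(e^{i\theta})=\int\frac{1-x^2}{|e^{i\theta}-x|^2}\dd\mu(x).
\]
By Fatou's lemma, the integral tends to infinity as $\theta\to0$. This proves (2), and shows that $N$ is connected.

For (4), we have $V'\geq0$ on $(0,1)$, strictly for equidistant points. It remains to prove that $h_\alpha'>0$ on $(0,1)$ for $\alpha>1$. For $\alpha=\infty$, this is clear from $h_\infty(z)=-\frac12\int\log|1-x^2z^2|\dd\mu(x)$. For finite $\alpha$, we return to the variable $\zeta=re^{i\theta}$. Since $h_1$ is constant, $h_\alpha$ is maximal at $\theta=0$ on every circle. On the segment $(0,1)$, we thus have $(r\partial_r)^2h_\alpha=-\partial_\theta^2h_\alpha\geq0$. So the real analytic function $r\partial_rh_\alpha$ is non-decreasing from $0$, and is either positive or identically zero on the segment.

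In the latter case, $h_\alpha$ is constant on $\overline\D$ by conjugation symmetry, so $V$ is constant on $S_\alpha$. On the circle, $V=\frac12\int\log|e^{i\theta}-x^2|\dd\mu(x)$ is strictly increasing in $\theta\in[0,\pi]$. Hence $S_\alpha$ is finite, and the continuous function $h_\alpha$ is harmonic, and then constant, on $\CC$. This contradicts its growth.
\end{proof}

\subsection{Sign changes of the coefficients}

The monomial results of \cite[Section 2]{WW26} rest on the non-negativity of the minimal coefficients for special targets. For general targets, a weaker property survives. The \emph{even and odd parts} of a polynomial collect its terms of even and of odd degree.

\begin{lemma}\label{lemma signs}
The coefficients of the even part of $P_n$ change sign at most $m=\lceil n/2\rceil$ times. The same holds for the odd part.
\end{lemma}

\begin{proof}
Otherwise, there are indices $1\leq k_0<\dots<k_m$ of the same parity at which the coefficients are non-zero and alternate in sign. Some non-zero polynomial $Q=\sum_ic_ix^{k_i}$ vanishes at the $m$ positive nodes. It then vanishes on all of $\mathcal X_n$. By Descartes' rule of signs, the $c_i$ are non-zero and alternate. For a small $\eps$ of the right sign, passing to $P_n+\eps Q$ decreases every $|a^n_{k_i}|$ and changes no other coefficient. This contradicts minimality.
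\end{proof}

Near the origin, an even or odd polynomial with $m$ sign changes behaves like one of degree $2m$, however large its actual degree is.

\begin{lemma}\label{lemma growth}
Let $A=\sum a_kx^k$ be an even or odd real polynomial whose coefficients change sign at most $m$ times. Then
\[
|A(z)|\leq(m+2)^3\,(1-2|z|)^{-m-3}\,\|A\|_{L^2(0,1)}\qquad\text{for }|z|<1/2.
\]
\end{lemma}

\begin{proof}
Choose positive integers $l_1<\dots<l_r$ with $r\leq m$, of parity opposite to that of $A$, such that $a_k\prod_j(k-l_j)$ does not change sign. Set $l_0=0$ and expand
\[
R(k)=\frac1{k+1}\prod_{j=1}^r\frac{k-l_j}{k+l_j+1}=\sum_{j=0}^r\frac{\gamma_j}{k+l_j+1}.
\]
The M\"untz--Legendre polynomial $L=\sum_j\gamma_jx^{l_j}$ (see \cite[Section 3.4]{BE95}) satisfies $\int_0^1x^kL\dd x=R(k)$. In particular, $\int_0^1L^2\dd x=\gamma_0R(0)=1$. Consequently,
\[
\sum_k|a_kR(k)|=\Big|\int_0^1AL\dd x\Big|\leq\|A\|_{L^2(0,1)}.
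\]
Let $k$ have the parity of $A$. We estimate the factors $(k+l_j+1)/|k-l_j|\geq1$, using $\prod_{i=1}^I\frac{2i}{2i-1}\leq I+1$. Those with $l_j<k$ and those with $l_j>k$ have products at most
\[
\prod_{i=1}^{\lfloor k/2\rfloor}\frac{2(k+1-i)}{2i-1}\leq(k+1)2^k\qquad\text{and}\qquad\prod_{i=1}^m\frac{2(k+i)}{2i-1}\leq(m+1)\binom{m+k}k,
\]
respectively. Hence
\[
|a_k|\leq(m+1)(k+1)^22^k\binom{m+k}k\|A\|_{L^2(0,1)}\leq(m+2)^3\,2^k\binom{m+k+2}k\|A\|_{L^2(0,1)}.
\]
Summing the binomial series finishes the proof.
\end{proof}

So bounded interpolants have local bandwidth about $n$ at the origin. Because $\pi>3$, this falls within the first case of Lemma \ref{lemma aliasing}, which needs no smoothness.

\begin{proof}[Proof of Theorem \ref{theorem monomial}]
(1) For $\lambda\geq0$, the sets $\{u_\alpha<u_\alpha(1)-\lambda\}$ lie in $\D$ by Lemma \ref{lemma disk}(2), and they increase with $\alpha$ by Lemma \ref{lemma disk}(1). Now apply \eqref{eq Lambda}.

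(2) If $f$ extends to $\Ru_\alpha$, it is analytic at $0$ and Theorem \ref{main} applies. Conversely, assume that $\|P_n\|_{L^2}\leq e^{o(n)}$. By Theorem \ref{main}, it suffices to show that $f$ is analytic at $0$. Lemmas \ref{lemma signs} and \ref{lemma growth}, applied to the even and odd parts, and Lemma \ref{lemma subharmonic}(3) give
\[
v(z)\leq-\tfrac12\log(1-2|z|)\quad\text{for }|z|<\tfrac12,\qquad\qquad v\leq0\quad\text{on }(-\tfrac12,\tfrac12).
\]
Fix $1<b_1<b<\pi/3$ and a small disk on which $v\leq b_1|z|$. Write $z=x+iy$. In each quarter of the disk, $v-b_1|y|$ is subharmonic, bounded above, and non-positive on the two straight sides. The harmonic measure of the arc is $O(|xy|)$ near the origin, as the map $z\mapsto z^2$ shows. Thus
\[
v\leq(b_1+C|x|)\,|y|\leq b|y|\qquad\text{near }0.
\]
By Hartogs' lemma and Lemma \ref{lemma aliasing}(1), $f$ is analytic at $0$.

(3) Let $\alpha<\infty$. The function $u$ has no local minimum in $N\setminus[-1,1]$, so \eqref{eq shape} gives $\overline{\Ru_\alpha}=\{u\leq u(1)\}$. Since $u(1)<0$, the assumption implies $c_f>u(1)$, and Theorem \ref{main} applies.

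Let $\alpha=\infty$, and let $a^*$ be the Taylor coefficients of $f$. By Lemma \ref{lemma disk}, $f$ extends to a neighborhood of $\{u_{\alpha'}\leq1\}$ for large finite $\alpha'$. Lemma \ref{lemma direct}(2) gives $\limsup\|a^n\|_p\leq\|a^*\|_p$. By Montel's theorem and the identity theorem, $a^n\to a^*$ coordinatewise. Together, these facts imply convergence in $\ell^p$, and \eqref{eq norms} gives convergence in $L^2$.
\end{proof}

\section{Chebyshev and Legendre Basis Regularization}\label{section orthogonal}

In the orthogonal bases, the Runge region moves in the opposite direction. Let
\[
\mathsf E(\beta)=\int_0^{\pi/2}\sqrt{1-\beta^2\sin^2\theta}\dd\theta
\]
be the complete elliptic integral, which decreases from $\pi/2$ to $1$ on $[0,1]$.

\begin{theorem}\label{theorem orthogonal}
Consider setting \textup{(O)}, and let $f$ be as in Theorem \ref{main}.
\begin{enumerate}
\item The regions $\Ru_\alpha$ decrease with $\alpha$, and $\Lambda_\alpha(f)=-c_f$ is non-increasing. If $\alpha=\mathsf E(\beta)$, then $\Ru_\alpha\cap[-1,1]=(-\beta,\beta)$. If $\alpha\geq\pi/2$, then $\Ru_\alpha$ is empty.
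\item Any polynomials $Q_n$ of degree at most $d_n$ which interpolate $f$ on $\mathcal X_n$ satisfy
\[
\max\Big\{0,\ \limsup_{n\to\infty}\tfrac1n\log\|Q_n\|_{L^2}\Big\}\geq\Lambda_\alpha(f).
\]
\item In the Legendre basis, $P_n\to f$ in $L^2$ whenever $f$ extends to a neighborhood of $[-1,1]\cup\overline{\Ru_\alpha}$.
\end{enumerate}
\end{theorem}

The potential can be computed. For $0\leq b<1$, let
\[
g_b(z)=\log\frac{\big|\sqrt{z^2-1}+\sqrt{z^2-b^2}\big|}{\sqrt{1-b^2}},
\]
where both roots are asymptotic to $z$. This is the Green function of the complement of $\{x\in\R:b\leq|x|\leq1\}$. Its Riesz measure $\Delta g_b/(2\pi)$ has mass one and density $|x|/\big(\pi\sqrt{(1-x^2)(x^2-b^2)}\big)$ on that set.

\begin{lemma}\label{lemma interval}
In setting \textup{(O)}, we have $u_\alpha=\alpha g_0$ for $\alpha\geq\pi/2$, and
\begin{equation}\label{eq explicit}
u_\alpha=\frac\pi2\,g_0+\int_0^\beta\mathsf E'(b)\,g_b\dd b\qquad\text{for }\alpha=\mathsf E(\beta),\quad0\leq\beta\leq1.
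\end{equation}
In particular, $u_\alpha(1)=0$ and \eqref{eq shape} holds.
\end{lemma}

\begin{proof}
Let $\tilde u$ be the right-hand side of \eqref{eq explicit}. It is continuous, since $\mathsf E'(b)$ and $g_b$ are only logarithmically singular as $b\to1$. It equals $\alpha\log|z|+O(1)$ at infinity and vanishes for $\beta\leq|x|\leq1$. On $[0,\beta)$ it is negative, and on $(0,\beta)$ it has positive derivative, because $\mathsf E'<0$ and $g_b'(x)<0$ for $0<x<b$. Its Riesz measure has the even density
\[
\frac1{\pi\sqrt{1-x^2}}\Big(\frac\pi2+x\int_0^{\min\{x,\beta\}}\frac{\mathsf E'(b)}{\sqrt{x^2-b^2}}\dd b\Big),\qquad0<x<1.
\]
With $e_j=4^{-j}\binom{2j}j$, we have
\[
\mathsf E'(b)=-\frac\pi2\sum_{j\geq1}\frac{2j\,e_j^2}{2j-1}\,b^{2j-1},\qquad\int_0^x\frac{b^{2j-1}}{\sqrt{x^2-b^2}}\dd b=\frac{x^{2j-1}}{2j\,e_j}.
\]
Therefore
\[
x\int_0^x\frac{\mathsf E'(b)}{\sqrt{x^2-b^2}}\dd b=-\frac\pi2\sum_{j\geq1}\frac{e_jx^{2j}}{2j-1}=\frac\pi2\big(\sqrt{1-x^2}-1\big).
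\]
So the density equals $1/2$ for $|x|<\beta$ and exceeds $1/2$ for $\beta<|x|<1$. Thus $\tilde u-V$ is admissible in the definition of $h_\alpha$, and it is harmonic off $\{\beta\leq|x|\leq1\}$, where $\tilde u=0$. By the maximum principle, it dominates every other admissible function. The same argument applies to $\alpha g_0$ for $\alpha\geq\pi/2$, whose density is at least $1/2$ on all of $(-1,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem orthogonal}]
Since $u_\alpha$ increases with $\alpha$, part (1) follows from Lemma \ref{lemma interval} and Theorem \ref{main}. The $k$-th Legendre coefficient of $Q_n$ is at most $\sqrt{k+1/2}\,\|Q_n\|_{L^2}$ in modulus. So (2) follows from minimality and Theorem \ref{main}(1), applied in the Legendre basis.

For (3), note that $[-1,1]\cup\overline{\Ru_\alpha}=\{u\leq0\}$. Lemma \ref{lemma direct}(2) therefore applies with a small $c>0$, and $\|a^n\|_2\leq\|a^n\|_p\leq C$. Split $P_n=H_n+T_n$, where $H_n$ collects the terms of index less than $K$. Since $\|q_k\|_{L^2}^2=2/(2k+1)$, we have $\|T_n\|_{L^2}^2\leq C/K$. In particular, $(P_n)$ is precompact in $L^2$.

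It remains to identify the limit. Legendre's differential equation gives $\int(1-x^2)(T_n')^2\leq d_n(d_n+1)\int T_n^2$. For the grid interval $I$ starting at a node $x$, we also have $\frac2nT_n(x)^2\leq2\int_IT_n^2+\frac8{n^2}\int_I(T_n')^2$. As $d_n=O(n)$, it follows for $r<1$ and large $n$ that
\[
\frac2n\sum_{x\in\mathcal X_n\cap[-r,r]}|f(x)-H_n(x)|^2=\frac2n\sum_{x\in\mathcal X_n\cap[-r,r]}T_n(x)^2\leq\frac{C_r}K.
\]
For fixed $K$, the functions $f-H_n$ are bounded and equicontinuous. Hence $\limsup_n\|f-H_n\|^2_{L^2(-r,r)}\leq C_r/K$. Letting $K\to\infty$ shows that $P_n\to f$ in $L^2(-r,r)$ for every $r<1$, and then in $L^2$ by precompactness.
\end{proof}

\begin{example}[A second descent to zero error]
For Runge's function, $\Lambda_\alpha(f)=(-u_\alpha(i/5))^+$. For $\alpha=\mathsf E(\beta)$,
\[
u_\alpha(i/5)=\frac\pi2\operatorname{arsinh}\frac15+\int_0^\beta\mathsf E'(b)\operatorname{arsinh}\sqrt{\frac{b^2+1/25}{1-b^2}}\dd b.
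\]
This is strictly increasing in $\alpha$, negative at $\alpha=1$ and positive at $\alpha=\pi/2$. Numerically, its zero is $\alpha_*\approx1.19$. For $\alpha<\alpha_*$, every sequence of interpolants is exponentially unbounded. For $\alpha_*<\alpha<\infty$, the $\ell^1$- and $\ell^2$-minimal Legendre interpolants converge to $f$ in $L^2$. This is consistent with the good performance of the $\ell^1$-minimal Legendre interpolants in \cite[Figure 8]{WW26}.
\end{example}

\section{Other Regularizations}\label{section other}

For $\alpha<\infty$, the proof of Theorem \ref{main} uses only that the regularizer is a norm comparable to $\|\cdot\|_E$ up to factors $e^{o(n)}$. The same rates therefore hold for $2<p\leq\infty$ and for polynomially rescaled bases, such as the scaled Chebyshev bases mentioned in \cite[Section 1]{WW26}. In the monomial basis, a singularity at the midpoint cannot be overcome by any rescaling.

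\begin{corollary}\label{corollary any}
Let $f$ be continuous and $d_n\geq n$ arbitrary. Among the interpolants of degree at most $d_n$ at equidistant points, let $P_n$ minimize a function of $|a_0|,\dots,|a_{d_n}|$ which is strictly increasing in each argument, where $a_k$ are the monomial coefficients. If $f$ is not analytic at $0$, then $\limsup\|P_n\|_{L^2}^{1/n}>1$.
\end{corollary}

\begin{proof}
Lemma \ref{lemma signs} holds with the same proof. If $\|P_n\|_{L^2}\leq e^{o(n)}$, then Lemma \ref{lemma growth} supplies the local bounds needed to define $v$ on $\{|z|<1/2\}$ and to prove Lemma \ref{lemma subharmonic}(3) there. The proof of Theorem \ref{theorem monomial}(2) now shows that $f$ is analytic at $0$.
\end{proof}

We conclude with the infinite degree problem of \cite[Section 4.1]{WW26}. Let $f_n$ be the function of least norm in the Hardy space $H^2(\D)$ which interpolates $f$ on $\mathcal X_n\cap(-1,1)$. By \cite[Theorem 4.2]{WW26}, $f_n\to f$ if $f$ belongs to the Hardy space. The question raised there is for which other functions convergence in $L^2$ persists. For our nodes, it is confined to functions which are holomorphic in $\D$.

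\begin{corollary}
Assume either that the points are equidistant and $f$ is continuous, or that they are Chebyshev points and $f$ is as in Theorem \ref{main}. Then $\|f_n\|_{L^2(-1,1)}\leq e^{o(n)}$ if and only if $f$ extends holomorphically to $\D$.
\end{corollary}

\begin{proof}
Repeat the arguments for $\alpha=\infty$ and $p=2$ with $f_n$ in place of $P_n$. Polynomial interpolants are competitors, so \eqref{eq M} holds. The bounds $|f_n(z)|\leq\|a^n\|_2/(1-|z|)$ and $\|f_n\|_{L^2}\leq C\|a^n\|_2$ are valid for power series. Lemmas \ref{lemma subharmonic} and \ref{lemma maximum} involve only nodes in compact subsets of $\D$. Hence Theorem \ref{main} holds for $f_n$. Lemma \ref{lemma signs} perturbs only finitely many coefficients, and Lemma \ref{lemma growth} holds for series with square summable coefficients, since these converge in $L^2(0,1)$. So Theorem \ref{theorem monomial}(2) holds as well.
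\end{proof}

\end{document}
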